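# From Equilibrium to Regret: No-Regret Learning Is Round-Optimal in Games with Many Players

Claude

*Autonomous unpublished manuscript*

## Abstract

If every player has low swap regret, then the average play is an approximate correlated equilibrium. The same holds for any set of modification rules and its notion of equilibrium. Regret bounds hold against an adversary while a game is fixed, so one might expect other methods to find equilibria faster.

We give a generic reduction showing that, with many players, they cannot. Fix $N$ actions and a finite set of history-independent rules. Let $W(T)$ be the minimax regret over $T$ steps when the algorithm may give the steps weights, chosen in advance and summing to one. This is within a factor of two of the minimax average regret. No-regret dynamics reach equilibrium error $W(T)$ after $T-1$ rounds of feedback. We prove that no randomized procedure with $T-1$ rounds can guarantee error below $W(T)-8\eta$ in $m$-player games, provided that $m\ge400T^3\eta^{-4}\ln q$. Here $q\ge mN$ is the width of a round. The bound holds if each round consists of $q$ arbitrary linear queries with exact real answers. It also holds if the players know their own losses and broadcast $q$ bits per round.

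As a consequence, for every small constant $\epsilon$, an $\epsilon$-correlated equilibrium requires $(\log N)^{\Theta(1/\epsilon)}$ rounds of width $\mathrm{poly}(N)$ in games with $(\log N)^{O(1/\epsilon)}$ players. For such games this rules out the logarithmic number of rounds that Blum and Mansour asked for.

## 1. Introduction

Suppose that many agents play the same game repeatedly, and ask us how to reach a correlated equilibrium in as few rounds as possible. The standard advice is that each agent should treat the others as an adversary and minimize swap regret. If everyone has regret at most $\epsilon T$ after $T$ steps, then the average play is an $\epsilon$-correlated equilibrium (Foster and Vohra, 1997; Hart and Mas-Colell, 2000). This advice looks wasteful. The game does not change, the agents are willing to cooperate, and they may know their own loss functions in advance.

Blum and Mansour (2007) showed that $O(N\log N/\epsilon^2)$ rounds suffice with $N$ actions. They asked whether swap regret can have a milder dependence on $N$, with the goal of reaching an approximate correlated equilibrium in a number of rounds logarithmic in $N$. Peng and Rubinstein (2024) and Dagan et al. (2024) obtained $(\log N/\epsilon)^{O(1/\epsilon)}$ rounds, together with lower bounds against an adversary.

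A lower bound against an adversary, however, does not bound the time needed in a game. With few players the two problems really differ. Optimistic algorithms converge at rate $\tilde O(1/T)$ rather than $1/\sqrt T$ (Daskalakis et al., 2021; Anagnostides et al., 2022). The ellipsoid method even finds exact equilibria in a number of rounds polynomial in the numbers of players and actions (Papadimitriou and Roughgarden, 2008; Hart and Mansour, 2010).

Our main contribution is a converse to the implication from regret to equilibrium. We show how to turn any adversary into a fixed game. It follows that, as the number of players grows, the best equilibrium error attainable in $T-1$ rounds converges to the weighted minimax regret $W(T)$. In particular, a fast equilibrium procedure for all such games implies an online algorithm with correspondingly low regret. The reduction uses nothing about the modification rules, so it covers external, internal and swap regret at once.

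We prove the converse in two models. In the *black-box model*, a central procedure makes linear measurements of the game and receives exact answers. This includes all dynamics in the full information model. In the *uncoupled model*, each player knows his own loss function and the players broadcast arbitrary messages. In both models the procedure may be randomized, may output a distribution of any support size, and may use exponentially many queries or bits per round in the number of players.

For swap regret we obtain that $(\log N)^{\Omega(1/\epsilon)}$ rounds are needed when $\epsilon$ is a small constant, and $\tilde\Omega(N/\epsilon^2)$ rounds when $\epsilon\le(\ln N)^{-7}$. Both match known regret minimizers. For external regret we obtain that exponential weights is asymptotically optimal for finding coarse correlated equilibria, including its constant.

All of these results require a number of players polynomial in $T$ and in the inverse accuracy, and they say nothing about two-player games. Some polynomial dependence is unavoidable. For external regret with two actions, $W(T)$ has order $1/\sqrt T$, while Daskalakis et al. (2021) achieve error $O(m\log^4T/T)$ with $m$ players. Also, our results concern rounds rather than running time.

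**Related work.** Equilibria defined by general sets of rules were studied by Greenwald and Jafari (2003). Hazan and Kale (2007) proved a converse of a different kind, that minimizing regret requires computing fixed points. The lower bounds for games that we know of each treat a particular equilibrium notion.

- Hart and Nisan (2018) and Babichenko and Barman (2015) bound the number of pure payoff queries for exact or deterministic computation.
- Ganor and Karthik (2017) bound the communication for inverse polynomial accuracy with two players.
- Tsuchiya (2026) gives regret lower bounds for dynamics in matrix games.
- Anagnostides et al. (2026) prove PPAD-hardness and query lower bounds for correlated equilibria of bounded support in concave games.

We are not aware of an earlier generic reduction from adversaries to games.

Several ingredients have precedents. Lemma 2 is the usual minimax duality for regret (Abernethy et al., 2009). Hiding a chain so that each round uncovers one link goes back to Nemirovski (1994). Testing for correlation with hidden data resembles the fingerprinting arguments of Hardt and Ullman (2014). Gaussian noise is a standard obstacle to adaptive linear measurements (Arias-Castro et al., 2013). Section 5 is in the style of pointer chasing (Nisan and Wigderson, 1993; Assadi et al., 2019).

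## 2. Model and Preliminaries

There are $N\ge2$ actions. Loss vectors come from a polytope $\mathcal L\subseteq[0,1]^N$ that contains a constant vector. The standard case is $\mathcal L=[0,1]^N$. A *modification rule* $F$ maps each action to an action, or to a distribution over actions, in which case $\ell(F(a))$ denotes the expected loss. We fix a finite nonempty set $\mathcal F$ of rules. The constant maps give external regret, and the set of all $N^N$ maps gives swap regret.

At step $t$ an online algorithm selects a distribution $p^t$ as a function of $\ell^1,\dots,\ell^{t-1}$, and then observes $\ell^t\in\mathcal L$. Its regret with weights $w_1,\dots,w_T\ge0$ is
$$\max_{F\in\mathcal F}\ \sum_{t=1}^T w_t\sum_a p^t(a)\big(\ell^t(a)-\ell^t(F(a))\big).$$

**Definition 1** *$V(T)$ is the smallest worst-case regret of an online algorithm when all weights are $1$. $W(T)$ is the smallest worst-case regret when the algorithm may choose, in advance, any weights that sum to $1$.*

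Since $\mathcal L$ contains a constant vector, $0\le W(T)\le1$. For a finitely supported distribution $\mathcal D$ of $(\ell^1,\dots,\ell^T,F)\in\mathcal L^T\times\mathcal F$, let
$$v_t(\mathcal D)=E\Big[\min_a E\big[\ell^t(a)-\ell^t(F(a))\mid \ell^1,\dots,\ell^{t-1}\big]\Big].$$

**Lemma 2** *We have $W(T)=\max_{\mathcal D}\min_t v_t(\mathcal D)$, and $V(T)/(2T)\le W(T)\le V(T)/T$.*

**Proof** Against any $\mathcal D$, the expected regret is at least $\sum_tw_tv_t(\mathcal D)\ge\min_tv_t(\mathcal D)$.

For the other direction, first restrict the losses to the vertices of $\mathcal L$. The variables $w_t$ and $w_tp^t(a\mid\text{history})$ range over a polytope, and for a fixed $(\ell^1,\dots,\ell^T,F)$ the regret is linear in them. A best response to $\mathcal D$ has value $\min_tv_t(\mathcal D)$. So the minimax theorem gives an algorithm with regret $\max_{\mathcal D}\min_tv_t(\mathcal D)$ on vertex sequences, where $\mathcal D$ is supported on such sequences.

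To handle general losses, round each $\ell^t$ independently to a vertex with mean $\ell^t$, and play the expectation of what the algorithm would play. For each $F$, the resulting regret equals the expected regret on the rounded sequence. This proves the identity.

Uniform weights give $W(T)\le V(T)/T$. Conversely, take an optimal weighted algorithm. Since $\sum_t\lfloor2Tw_t\rfloor\ge T$, we can split $T$ steps into consecutive, possibly empty, blocks of lengths $n_t\le2Tw_t$. Play $p^t$ throughout block $t$. Then feed the algorithm the convex combination that gives weight $1/(2Tw_t)$ to each loss vector of the block and the remaining weight to a constant vector. The unweighted regret is $2T$ times the weighted one. ■

### Equilibria and Procedures

An $m$-player *game* $u$ specifies a loss vector $u_i(\cdot,a_{-i})\in\mathcal L$ for each player $i$ and each choice $a_{-i}$ of actions by the others.

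**Definition 3** *The error of a distribution $P$ over action profiles is*
$$\max_i\ \max_{F\in\mathcal F}\ E_{a\sim P}\big[u_i(a)-u_i(F(a_i),a_{-i})\big].$$

For swap regret, error at most $\epsilon$ defines an $\epsilon$-correlated equilibrium. For external regret it defines an $\epsilon$-coarse correlated equilibrium.

**Definition 4** *A procedure of width $q$ is one of the following. Both kinds may use random coins and unlimited computation.*

*(a) A black-box procedure chooses in each round $q$ linear functionals of the numbers $u_i(a)$, and receives their exact values. Its choices and its output are measurable functions of the coins and the earlier answers.*

*(b) In an uncoupled protocol, player $i$ knows $u_i$. In each round all players simultaneously broadcast strings, whose lengths are fixed and sum to at most $q$. The output is a function of the transcript and the shared coins.*

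*The output is a distribution over action profiles.*

A round of play in the full information model reveals every player's expected loss vector. It is therefore a black-box round of width $mN$. The following is the classical implication, with weights.

**Theorem 5** *For every $m$, a black-box procedure with $T-1$ rounds of width $mN$ achieves error at most $W(T)$. For $\eta\in(0,1)$, an uncoupled protocol with $T-1$ rounds of width $O(mN\log(2N/\eta))$ achieves error at most $W(T)+\eta$.*

**Proof** Each player runs the optimal weighted algorithm on his expected loss vectors. After $T-1$ rounds, $p_i^1,\dots,p_i^T$ are determined. Output $\sum_tw_t\prod_ip_i^t$. Its error is the largest weighted regret of a player.

In the uncoupled model, round each distribution to multiples of $1/\lceil N/\eta\rceil$, moving it by at most $\eta$ in $\ell_1$ distance. Player $i$ computes $\ell_i^t$ from the rounded distributions of the others, and in round $t$ broadcasts the rounded $p_i^{t+1}$. ■

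Our main theorem says that this cannot be improved.

**Theorem 6** *Let $T\ge1$, $\eta\in(0,1)$, $q\ge mN$ and $m\ge400\,T^3\eta^{-4}\ln q$. For every procedure of either kind with $T-1$ rounds of width $q$, there is an $m$-player game on which, with probability at least $1-4\eta$, the output has error at least $W(T)-8\eta$.*

**Corollary 7** *Assume the conditions of Theorem 6.*

*(a) If some procedure with $T-1$ rounds of width $q$ has error at most $\epsilon$ with probability more than $4\eta$ in every $m$-player game, then some online algorithm has regret at most $2(\epsilon+8\eta)T$ against every adversary.*

*(b) For any dynamics in the full information model, there is an $m$-player game in which, with probability at least $1-4\eta$, some player has regret at least $V(T)/2-8\eta T$ after $T$ steps.*

**Proof** Combine Theorem 6 with Lemma 2. For (b), let the output be the average of the $T$ product distributions played. ■

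Sections 3 to 5 prove Theorem 6. In each model we construct a random game that defeats every deterministic procedure. The theorem then follows by averaging over the coins.

## 3. Generic reduction from an adversary to a game

The idea is as follows. Every player is given his own independent copy of the optimal adversary. A game has no clock, so we read the time off the action profile. With many players, a profile reveals statistically which steps of the adversaries were known to whoever chose it. We charge the losses of the first step after those. The players therefore always face a step that they have not foreseen, and they suffer the regret of an online algorithm. The only escape is a profile that has foreseen the last step.

Write $W=W(T)$, and let $g=\lceil1/\eta\rceil$ and $n=\lfloor m/g\rfloor$. We form $g$ groups of $n$ players. Surplus players get a constant loss and affect nobody. A procedure for the padded game yields one for the unpadded game, so we may discard them. Since $n\ge m\eta/4$ and $gT^2\le q$,
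$$\delta:=gT^2\exp\!\Big(-\frac{n\eta^2}{2T^2}\Big)\le q^{-49T/\eta}.\tag{1}$$
From now on $m=gn$. We still have $q\ge mN$ and $m\ge100T/\eta$, and in particular $\delta\le\eta^2$.

Let $\mathcal D$ attain the maximum in Lemma 2. For each player $i$, draw $(\ell_i^1,\dots,\ell_i^T,F_i)$ independently from $\mathcal D$. Define *step* $s$ of player $i$ to be $\omega_{i,s}=\ell_i^s$ for $s<T$, and $\omega_{i,T}=(\ell_i^T,F_i)$. We write $\omega_s$ for step $s$ of all players, and $\omega$ for the entire draw.

For an action $b$, a time $t\in\{1,\dots,T\}$ and $t-1\le s\le T$, let
$$M_i^{t,s}(b)=E\big[\ell_i^t(b)-\ell_i^t(F_i(b))\mid\omega_{i,1},\dots,\omega_{i,s}\big].$$
This is a martingale in $s$ with values in $[-1,1]$. Its last term is the actual gain from $F_i$ at time $t$.

We say that group $G$ *anticipates step $s$* at the profile $a$ if, for some $t\le s$,
$$\frac1n\sum_{i\in G}\big(M_i^{t,s}(a_i)-M_i^{t,s-1}(a_i)\big)<-\frac\eta T .$$
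This depends only on the actions of $G$ and on steps $1,\dots,s$ of its members. A profile is *terminal* if some group anticipates step $T$. We call $\omega$ *typical* if, for all $G$ and $t$,
$$\frac1n\sum_{i\in G}\min_bM_i^{t,t-1}(b)\ge W-\eta .$$

**Claim 8** *For every fixed profile $a$ and every $r$, conditioned on $\omega_{<r}$, the probability that some group anticipates some step $s\ge r$ at $a$ is at most $\delta$. Also, $\omega$ is typical with probability at least $1-\delta$.*

**Proof** Given $\omega_{<s}$, the increments in the definition are independent and have mean zero, and each lies in an interval of length $2$. Hoeffding's inequality bounds the probability for one triple $(G,t,s)$ by $\exp(-n\eta^2/(2T^2))$. There are at most $gT^2$ triples.

The variables $\min_bM_i^{t,t-1}(b)$ are independent across players, lie in $[-1,1]$, and have mean $v_t(\mathcal D)\ge W$. The second statement follows in the same way. ■

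We now define the game. Let $\tau_G(a)$ be one plus the last step in $\{1,\dots,T-1\}$ that $G$ anticipates at $a$, with $\tau_G(a)=1$ if there is none. For $i\in G$ set
$$\theta_G(a)=\max_{G'\ne G}\tau_{G'}(a),\qquad u_i(a)=\ell_i^{\theta_G(a)}(a_i).$$
The time $\theta_G$ is set by the other groups, so no player can change the time that he faces. In particular, every loss vector of $u$ lies in $\mathcal L$.

In any game, define the *average gain* at $a$ to be the average over $i$ of the loss that player $i$ saves by replacing $a_i$ with $F_i(a_i)$. The error of $P$ is at least its expected average gain.

**Claim 9** *If $\omega$ is typical and $P$ gives probability at most $\eta$ to terminal profiles, then the expected average gain of $P$ in $u$ is at least $W-6\eta$.*

**Proof** Let $a$ be a nonterminal profile. All groups, except possibly one with the largest $\tau_G$, satisfy $\tau_G(a)\le\theta_G(a)$. Take such a group and put $t=\theta_G(a)$. It anticipates no step $s\ge t$, so telescoping gives
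$$\frac1n\sum_{i\in G}M_i^{t,T}(a_i)\ \ge\ \frac1n\sum_{i\in G}M_i^{t,t-1}(a_i)-T\cdot\frac\eta T\ \ge\ W-2\eta .$$
The left side is the mean gain of the members of $G$. The mean gain of the exceptional group is at least $-1$. Hence the average gain at $a$ is at least $W-2\eta-2/g\ge W-4\eta$.

At a terminal profile the average gain is at least $-1\ge W-2$. These profiles therefore cost at most a further $2\eta$. ■

Call a random output $P$ *blind* if it is independent of $\omega_T$ given $\omega_{<T}$. By Claim 8, a blind output has expected terminal mass at most $\delta$. So its terminal mass exceeds $\eta$ with probability at most $\delta/\eta\le\eta$. Adding up the failure probabilities, we have proved the following.

**Claim 10** *Suppose that a random game $\tilde u$ is drawn together with $\omega$, and that $P$ is a random output. Assume:*

*(i) with probability at least $1-\eta$, the average gains in $\tilde u$ and $u$ differ by at most $2\eta$ at every profile;*

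*(ii) the law of $(\omega,P)$ is within total variation distance $\eta$ of a law in which the output is blind.*

*Then with probability at least $1-4\eta$, the error of $P$ in $\tilde u$ is at least $W-8\eta$.*

It remains to construct $\tilde u$ in each model so that a round uncovers only one step.

## 4. The black-box model

The game $u$ itself will not do, because one exact expectation involves every entry and can encode the entire game. We hide the unreached steps under a small amount of Gaussian noise. The noise that hides later steps depends on earlier steps, so it must be hidden in turn. We therefore build it backward in time.

First we choose coordinates in which small noise keeps the losses in $\mathcal L$. Let $k=\dim\mathcal L$. If $k=0$, then $W$ and all errors are zero, so assume $k\ge1$. Let $v_0,\dots,v_k\in\mathcal L$ span a simplex of maximum volume, with barycenter $c$. Represent the point $c+\sum_{j\ge1}y_j(v_j-v_0)$ by $y\in\mathbb R^k$.

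By maximality, the barycentric coordinates of any point of $\mathcal L$ lie in $[-1,1]$. So two points of $\mathcal L$ differ by at most $2$ in each coordinate $y_j$. Also, every $y$ with $\|y\|_\infty\le\rho:=1/(N(N+1))$ represents a point of the simplex. A game is now a vector in $\mathbb R^D$ with $D\le mN^m$. A round of queries amounts to multiplying this vector by a $q\times D$ matrix.

Let $u^{(r)}$ be defined like $u$, but ignoring the anticipation of steps $s\ge r$. It is determined by $\omega_{\le r}$. By Claim 8, given $\omega_{<r}$, each coordinate of $u-u^{(r)}$ is nonzero with probability at most $\delta$. Put
$$x=(1-\eta)u,\qquad x_r=(1-\eta)u^{(r)}\ \ (r\ge1),\qquad x_0=0,\qquad \Lambda=T\sqrt q/\eta .$$

Let $\xi_1,\dots,\xi_{T-1}$ be standard Gaussian vectors in $\mathbb R^D$, independent of each other and of $\omega$. For $r=T-1,\dots,1$ define
$$R_r=x-x_r+\sum_{s>r}h_s,\qquad C_r=\big(E[R_rR_r^\top\mid\omega_{<r}]\big)^{1/2},\qquad h_r=\Lambda C_r\xi_r .$$
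Let $h=\sum_rh_r$ and $z=R_0=x+h$. Note that $R_r$ is a function of $(\omega,\xi_{>r})$, and that
$$R_{r-1}=x_r-x_{r-1}+h_r+R_r .\tag{2}$$

**Claim 11** *With probability at least $1-\eta$, we have $\|h\|_\infty\le\eta\rho$.*

**Proof** Let $\sigma_r^2$ be the largest diagonal entry of $C_r^2$, over all values of $\omega_{<r}$. Let $\kappa_r=4\delta+\Lambda^2\sum_{s>r}\sigma_s^2$. Given $\omega$, the vectors $h_s$ are independent and centered, so $\sigma_r^2\le\kappa_r$. Hence $\kappa_{r-1}\le(1+\Lambda^2)\kappa_r$.

Since $1+\Lambda^2\le q^4$, (1) gives $\kappa_0\le4\delta q^{4T}\le4q^{-45}$. Given $\omega$, each coordinate of $h$ is a centered Gaussian with variance at most $\kappa_0$. We have $\eta\rho\ge q^{-2}$ and $D\le qe^q$. So the failure probability is at most $2qe^q\exp(-q^{41}/8)\le\eta$. ■

On this event, $z=(1-\eta)u+\eta(h/\eta)$ is a convex combination of two games. It is therefore a game whose losses are within $\eta$ of those of $u$. We let $\tilde u=z$ on this event and $\tilde u=u$ otherwise. Condition (i) of Claim 10 holds, and the event of Claim 11 can serve as the event in that condition.

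Extend the procedure measurably to all possible answers, and let $P$ be its output on $z$. On the event of Claim 11, this is also its output on $\tilde u$. The next claim thus completes the proof of Theorem 6 for black-box procedures.

**Claim 12** *The output $P$ satisfies condition (ii) of Claim 10.*

**Proof** We absorb what each round sees of the future into a small shift of the noise. Inductively, we construct vectors $\xi_r'$, together with a vector $b_r$ and a matrix $B_r$, such that almost surely
$$z=b_r+B_rR_r .$$
Moreover, $b_r$, $B_r$ and the first $r$ answers will be functions of $(\omega_{\le r},\xi'_{\le r})$. We start with $b_0=0$ and $B_0=I$.

The query matrix $A$ of round $r$ is a function of $(\omega_{<r},\xi'_{<r})$. Let $\Gamma$ be the orthogonal projection onto the row space of $AB_{r-1}C_r$. It has rank at most $q$.

Almost surely $R_r$ lies in the range of $C_r$. So $R_r=C_ry$ for $y=C_r^+R_r$, where $C_r^+$ is the pseudoinverse. Furthermore, $E[yy^\top\mid\omega_{<r}]\preceq I$. Set
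$$\xi_r'=\xi_r+\Gamma y/\Lambda .$$
Then $h_r+R_r=\Lambda C_r\xi_r'+C_r(I-\Gamma)C_r^+R_r$. By (2), we may take
$$b_r=b_{r-1}+B_{r-1}\big(x_r-x_{r-1}+\Lambda C_r\xi_r'\big),\qquad B_r=B_{r-1}C_r(I-\Gamma)C_r^+ .$$
The choice of $\Gamma$ gives $AB_r=0$. The answer in round $r$ is therefore $Ab_r$, which completes the induction.

Let $\nu$ be the law of $(\omega,\xi_1,\dots,\xi_{T-1})$. Step $r$ of the construction applies a fixed map to the tuple $(\omega,\xi'_{<r},\xi_r,\xi_{>r})$. This map shifts $\xi_r$ by $\Gamma y/\Lambda$, which depends only on the other components.

Suppose that the tuple has law $\nu$. Then $\Gamma$ and $y$ are independent given $\omega_{<r}$, so
$$E\|\Gamma y\|_2^2=E\,\mathrm{tr}\big(\Gamma\,E[yy^\top\mid\omega_{<r}]\big)\le q .$$
Shifting a standard Gaussian by a vector changes its law, in total variation, by at most the length of that vector. So the map moves $\nu$ by at most $\sqrt q/\Lambda=\eta/T$.

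Applying a map never increases total variation distance. By the triangle inequality, the law of $(\omega,\xi'_1,\dots,\xi'_{T-1})$ is within $\eta$ of $\nu$. The output is a function of $(\omega_{<T},\xi'_1,\dots,\xi'_{T-1})$, and under $\nu$ every such function is blind. ■

## 5. The uncoupled model

Here the difficulty is different: a player who knows $u_i$ can read off his own future. We hide the true history in a private tree of false ones. A player can locate the next true node only by hearing from the others. Since the false histories of different players are independent, no profile can mislead more than a few players at once.

Let $L=q^6$. Player $i$ receives a labeled complete $L$-ary tree $X_i$ of depth $T-1$. The label of a node at depth $s$ lists values for steps $1,\dots,s$ of every other player, and for steps $1,\dots,s+1$ of player $i$. The label of the root is drawn according to $\mathcal D$. Each child extends the label of its parent by one step per player, drawn independently from the conditional laws under $\mathcal D$.

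To tie the trees to $\omega$, choose a uniformly random root-to-leaf path in each tree. Give the nodes on this path the labels prescribed by $\omega$, and call them *planted*. Draw all other labels as above. Given $\omega$, the trees are independent.

For a single player $i$, the pair $(X_i,\omega)$ can equivalently be generated in the opposite order. Draw the tree without planting, choose a uniformly random leaf, and complete its label to $\omega$ using $\mathcal D$.

A node of $X_i$ at depth $s\ge1$ *fires* at $a$ if, under the history in its label, some group other than that of $i$ anticipates step $s$ at $a$. Take a deepest firing node, breaking ties in a fixed order, or the root if no node fires. Let $\tilde u_i(\cdot,a_{-i})$ be the last loss vector of player $i$ in the label of that node. Thus $\tilde u_i$ is a function of $X_i$, and we may let player $i$ know all of $X_i$.

**Claim 13** *The game $\tilde u$ satisfies condition (i) of Claim 10.*

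**Proof** Say that player $i$ is *misled* at $a$ if an unplanted node of $X_i$ fires at $a$. If he is not misled, then $\tilde u_i(\cdot,a_{-i})=u_i(\cdot,a_{-i})$.

The last step of an unplanted label is a fresh draw, so by Claim 8 the node fires with probability at most $\delta$. Given $\omega$, the players are therefore misled at $a$ independently, each with probability at most $L^T\delta$. By (1), the probability that some profile misleads $\eta m$ or more players is at most
$$N^m2^m(L^T\delta)^{\eta m}\le\big(2Nq^{-43}\big)^m\le\eta .$$
Each misled player changes the average gain by at most $2/m$. ■

For $1\le r\le T-1$, let $y_i^r=(\omega_{<r},\omega_{i,r})$. This is the label of the planted node of $X_i$ at depth $r-1$. The next claim says that a short message about $X_i$ tells almost nothing about the rest of $\omega$.

**Claim 14** *Let $\mathcal E$ be a set of trees. Fix a value $y$ of $y_i^r$, and let $p=\Pr[X_i\in\mathcal E\mid y]>0$. Then*
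$$E\Big[\,\big|\Pr[X_i\in\mathcal E\mid\omega]-p\big|\ \Big|\ y\Big]\le p\sqrt{2\ln(1/p)/L}.$$

**Proof** Condition on $y$, and use the second description of $(X_i,\omega)$. The $L$ subtrees rooted at the children of the planted node at depth $r-1$ are independent and have a common law $\mu$.

After conditioning on $X_i\in\mathcal E$, their joint law has relative entropy at most $\ln(1/p)$ with respect to $\mu^L$. Relative entropy with respect to a product measure is superadditive, and it is convex. So a uniformly chosen subtree has relative entropy at most $\ln(1/p)/L$ with respect to $\mu$.

Now $\omega$ is generated from a uniformly chosen subtree using fresh randomness. By data processing and Pinsker's inequality, conditioning on $X_i\in\mathcal E$ moves the law of $\omega$ by at most $\sqrt{2\ln(1/p)/L}$ in $\ell_1$ distance. Bayes' rule gives the claim. ■

**Claim 15** *The output of a deterministic protocol on $\tilde u$ satisfies condition (ii) of Claim 10.*

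**Proof** Let $\pi$ be a transcript of $r-1$ rounds. Let $\mathcal E_i(\pi,x)$ be the set of trees with which player $i$, on hearing the messages of $\pi$, sends his own messages in $\pi$ and then sends $x$ in round $r$. Put
$$\alpha_x=\Pr[X_i\in\mathcal E_i(\pi,x)\mid\omega],\qquad \beta_x=\Pr[X_i\in\mathcal E_i(\pi,x)\mid y_i^r],$$
and let $\alpha=\sum_x\alpha_x$ and $\beta=\sum_x\beta_x$.

The trees are independent given $\omega$, and the event that the transcript is $\pi$ is a product set. So in the *real* process, given $(\omega,\pi)$, the messages of round $r$ are independent, and player $i$ sends $x$ with probability $\alpha_x/\alpha$.

In the *ideal* process, $\omega$ has the same law, but player $i$ sends $x$ with probability $\beta_x/\beta$. In either process he sends a fixed message if the denominator is zero. Round $r$ of the ideal process depends on $\omega$ only through $\omega_{\le r}$, so its output is blind. We couple the two processes with the same $\omega$, keeping the transcripts equal for as long as possible.

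Call $(\omega,\pi)$ *rare* if $\beta<e^{-qT}$ for some player. In the real process, $\Pr[\pi\mid y_i^r]\le\beta$, and there are at most $2^{qT}$ transcripts. So in a given round, rare pairs have real probability at most $m(2/e)^{qT}\le\eta/(2T)$.

Next, fix $i$ and $(\pi,y_i^r)$ with $\beta\ge e^{-qT}$. The total variation distance between the two laws of the message of player $i$ is at most $\sum_x|\alpha_x-\beta_x|/\beta$. In the ideal process, conditioning on $\pi$ does not change the law of $\omega$ given $y_i^r$. By Claim 14 and Jensen's inequality, the expected distance in that process is at most
$$\sum_x\frac{\beta_x}{\beta}\sqrt{\frac{2\ln(1/\beta_x)}L}\ \le\ \sqrt{\frac{2(\ln(1/\beta)+q)}L}\ \le\ \frac{2q}{\sqrt L}=\frac2{q^2}.$$
Here we used that a message of at most $q$ bits has entropy at most $q$.

The probability that the coupled processes are together at $(\omega,\pi)$ is at most the probability of this pair in each of them. We use the real process for rare pairs and the ideal process for the others. The probability of first separating in round $r$ is then at most $\eta/(2T)+2m/q^2\le\eta/T$. Summing over the rounds gives the claim. ■

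Claims 10, 13 and 15 prove Theorem 6 for uncoupled protocols.

## 6. Lower bounds for correlated equilibria

Every lower bound on regret now becomes a lower bound for games. Throughout this section $\mathcal L=[0,1]^N$.

We say that accuracy $\epsilon$ *requires $T$ rounds* if the following holds whenever $q\ge mN$ and $m\ge4\cdot10^6\,T^3\epsilon^{-4}\ln q$: no procedure of either kind with fewer than $T$ rounds of width $q$ achieves error at most $\epsilon$ with probability at least $1/2$ in every $m$-player game. By Theorem 6 with $\eta=\epsilon/10$, this is the case whenever $W(T)\ge2\epsilon$.

The lower bounds of Peng and Rubinstein (2024) and Dagan et al. (2024) are exponential in a power of $1/\epsilon$, with a base that does not grow with $N$. We need a variant of their tree-structured adversaries in which the base does grow.

**Lemma 16** *Let $K\ge1$ and $d\ge2$ be integers, with $N\ge d^K(4K)^d$ and $T\le d^K$. For swap regret, $W(T)\ge1/(16K)$.*

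**Proof** We describe benefits $1-\ell$ rather than losses. Identify the time steps with the first $T$ leaves of a complete $d$-ary tree of depth $K$, in order. Let $R=4K$. Every nonroot node gets a *name*, and every leaf also gets a *token*. All of these are independent and uniform in $\{1,\dots,R\}$. Let $\rho_k=1/2+k/(2K)$. There are two kinds of actions.

- For each internal node $v$, of depth $k$, and each $x\in\{1,\dots,R\}^d$, there is an action $(v,x)$. It is *live* at time $t$ if, for some $j$, the leaf $t$ lies in the subtree of the $j$-th child of $v$ and $x_1,\dots,x_j$ are the names of the first $j$ children. Its benefit is $\rho_k$ when it is live and $0$ otherwise.
- There are $R$ token actions. At time $t$, the one equal to the token of leaf $t$ has benefit $1=\rho_K$, and the others have benefit $0$.

This uses at most $d^KR^d$ actions. Any remaining actions always have benefit $0$.

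Each node $v$ has a *perfect* action, whose benefit is $\rho_{\mathrm{depth}(v)}$ at every leaf of its subtree. For an internal node it lists the names of the children, and for a leaf it is the token.

Let $F_0$ map every action to the perfect action of the root. Let $F_1$ map $(v,x)$ to the perfect action of the $j^*$-th child of $v$, where $j^*$ is the length of the longest correct prefix of $x$, provided that $j^*\ge1$. It fixes all other actions. We choose $F=F_0$ with probability $\lambda=1/(4K)$, and $F=F_1$ otherwise.

Fix $t$. Condition on the tokens of earlier leaves, and on the names of all nodes whose first leaf is at most $t$. This determines the earlier losses and the set of live actions. We bound the expected gain of each action.

- A non-token action that is not live has benefit $0$. It gains at least $\lambda/2$.
- A token action has expected benefit $1/R$. It gains $\lambda(1/2-1/R)\ge1/(16K)$.
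- Suppose that $(v,x)$ is live, with $t$ in the subtree of child $j$. Either $j=d$, or the name of child $j+1$ is still uniform. So $j^*=j$ with probability at least $1-1/R$, and $F_1$ gains at least $1/(2K)-1/R=1/(4K)$ in expectation. The rule $F_0$ loses at most $1/2$. The total is at least $(1-\lambda)/(4K)-\lambda/2\ge1/(16K)$.

Thus $v_t\ge1/(16K)$ for every $t$, and Lemma 2 applies. ■

For small $\epsilon$ we use the following theorem of Dagan et al. (2024). There is a constant $c>0$ such that, for swap regret, $V(T)\ge\epsilon T$ whenever
$$T\le c\,\min\big\{\exp(c\,\epsilon^{-1/6}),\ N/(\epsilon^2\log^{12}N)\big\}.$$

**Corollary 17** *For all sufficiently large $N$, an $\epsilon$-correlated equilibrium requires*

*(a) $\lfloor(\ln N)^{1/(128\epsilon)}\rfloor$ rounds, if $(\ln N)^{-1/2}\le\epsilon\le1/32$;*

*(b) $\Omega\big(N/(\epsilon^2\log^{12}N)\big)$ rounds, if $\epsilon\le(\ln N)^{-7}$.*

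**Proof** For (a), take $K=\lfloor1/(32\epsilon)\rfloor\ge1/(64\epsilon)$ and $d=\lceil\sqrt{\ln N}\rceil$. Then $\ln(d^K(4K)^d)=O(\sqrt{\ln N}\,\ln\ln N)$, so Lemma 16 applies. It gives $W(T)\ge2\epsilon$ for all $T\le d^K$.

For (b), apply the quoted theorem with $4\epsilon$ in place of $\epsilon$. In this range the second term of the minimum is the smaller one. Lemma 2 then gives $W(T)\ge2\epsilon$. ■

For width polynomial in $N$, part (a) needs only $(\log N)^{O(1/\epsilon)}$ players. It matches the upper bound of Peng and Rubinstein (2024) and Dagan et al. (2024), up to the constant in the exponent. For a fixed $\epsilon<1/128$, it shows that $O(\log N)$ rounds do not suffice.

For width polynomial in $N/\epsilon$, part (b) needs $\mathrm{poly}(N/\epsilon)$ players. It shows that in this regime the reduction of Blum and Mansour (2007) is optimal among all procedures, up to factors polylogarithmic in $N$.

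For coarse correlated equilibria we can identify the constant.

**Corollary 18** *For external regret, and width polynomial in $m$ but at least that of Theorem 5, the smallest error attainable with probability $1/2$ in $T-1$ rounds converges to $W(T)$ as $m\to\infty$. Moreover, $W(T)=(1-o(1))\sqrt{\ln N/(2T)}$, where first $T\to\infty$ and then $N\to\infty$.*

**Proof** The first statement follows from Theorems 5 and 6, where in the uncoupled model the width is taken large enough for Theorem 5 with $\eta=1/m$.

Exponential weights gives $V(T)\le\sqrt{(T\ln N)/2}$ (Cesa-Bianchi and Lugosi, 2006). For the lower bound, let all losses be independent fair bits. Let $F$ be the constant map to the first action that minimizes the total loss $L_j$. By symmetry among the time steps, $v_t=1/2-E[\min_jL_j]/T$ for every $t$.

As $T\to\infty$, $\sqrt T\,v_t$ tends to half the expected maximum of $N$ independent standard Gaussians. This is $(1-o(1))\sqrt{(\ln N)/2}$. ■

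## 7. Conclusion and open problems

We have shown that in games with sufficiently many players, finding an equilibrium takes as many rounds as minimizing the corresponding regret against an adversary. The equivalence holds for every finite set of history-independent modification rules. It is unaffected by randomization, by exact real feedback, or by the players' knowledge of their own losses.

The main open problem is the number of players at which the two problems meet. For external regret with two actions, our theorem at accuracy of order $1/\sqrt T$ needs about $T^5$ players, while the upper bound of Daskalakis et al. (2021) shows that about $\sqrt T$ are necessary.

A second question concerns partial information. Our lower bounds apply to that model, but they need not be tight there, and a generic reduction would have to deal with procedures that revisit an earlier step. Finally, the online algorithm in Corollary 7 comes from the minimax theorem. It would be interesting to know whether an efficient equilibrium procedure can be turned into an efficient regret minimizer.
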